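# Oblivious Edits Erase Undetectable Automaton Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic automata have been used to build watermarks that survive edits and, separately, watermarks that are undetectable. We show that at constant entropy per token they cannot guarantee both, even against an editor who sees neither the key nor the text. For every fixed memoryless language model and every $\delta>0$, we construct a single random edit script that makes at most $\delta n$ edits to $n$ tokens with high probability. If a watermark is generated by a polynomial-size automaton and polynomial-size circuits cannot detect it from two texts, this script makes the text statistically independent of the key, up to negligible error. The script also defeats every polynomial-size automaton *detector* of an undetectable watermark, whatever the generator. These results use no hardness assumption.

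Deletions alone behave differently. Assuming that $k$-sparse noisy parities on about $k^{4/3}$ bits have hardness $k^{\Omega(k)}$, we construct an automaton watermark with $\mathrm{poly}(\lambda)$ states and security $\lambda^{\Omega(\log\log\lambda)}$. On the uniform model over a vocabulary of even size, it survives every fixed deletion pattern of any prescribed rate below one. We prove unconditionally that security $\lambda^{O(\log\log\lambda)}$ is the best possible.

## 1 Introduction

A watermark for a language model should be invisible without the key and should remain readable after the text is edited. Kuditipudi et al. (2024) obtained edit robustness by aligning the text with a key sequence. Christ et al. (2024) formalized invisibility as undetectability. Obtaining both at constant entropy per token has proved difficult. A known solution uses permuted Reed–Solomon codes and a new conjecture (Christ et al., 2025).

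Wang and Shang (2025) proposed a much simpler mechanism, in which the key is a probabilistic automaton that supplies the decoder's noise. They give a practical scheme, WEPA, that withstands edits in experiments. They also give an undetectable scheme based on sparse noisy parities, with no robustness guarantee. The question left by their framework is whether one automaton can do both.

We study this question for *oblivious* editors, who choose their edits without seeing the key or the text. Their random-edit experiments are of this kind, and any stronger notion of edit robustness includes it. Such an editor cannot aim at the positions that the key uses. Independent noise does not suffice either, because a secret parity of logarithmically many tokens survives it with inverse-polynomial probability.

Our contributions are as follows.

- **One channel erases every undetectable automaton watermark** (Theorem 6 and Corollary 7). Fix a memoryless model and an arbitrarily small constant edit rate. We give an oblivious channel that depends only on these and on the length. For every polynomial-size automaton generator that is undetectable by polynomial-size circuits from two texts, the output of the channel is negligibly close to a distribution that does not depend on the key.

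- **The same channel defeats automaton detectors**, with no restriction on the undetectable generator. An undetectable scheme that is robust on this model therefore needs more than $O(\log\lambda)$ bits of memory between tokens when it generates, and also when it detects in one pass.

- **For oblivious deletions, the optimal security is $\lambda^{\Theta(\log\log\lambda)}$** (Theorem 8). The attack is unconditional. The construction uses a sparse parity assumption, and its robustness is proved for the uniform model. It also tolerates fresh random tokens inserted or substituted at arbitrary fixed positions.

The main technical step is an edit channel of arbitrarily small rate whose singular values satisfy $\sum_a\sigma_a^p\le1$, apart from the trivial one, for a constant $p$ independent of the length. Only polynomially many orthogonal statistics survive such a channel with inverse-polynomial strength. Deletions at many scales give $p=O(\log\log n)$. We reach a constant by recursively overwriting a few blocks with samples from a randomly biased distribution.

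## 2 Related work

**Watermarks and pseudorandom codes.** Christ and Gunn (2024) introduced pseudorandom codes and handled independent deletions by encoding bits as majorities. Our construction uses this encoding. Golowich and Moitra (2024) used local weak pseudorandom functions, including sparse parities, to tolerate edits over polynomial-size alphabets. Over the binary alphabet, Huang et al. (2026) tolerate $n^{1-c}$ edits from LPN-type assumptions, and Christ et al. (2025) tolerate a small constant rate under the permuted codes conjecture. The latter paper also gives a quasipolynomial attack on codes built from noise-tolerant predicates.

**Lower bounds from edit channels.** Garg et al. (2025) proved black-box lower bounds for pseudorandom codes. The closest work to ours is that of Wang, Wang, Yu and Zheng (2026). They rule out black-box transformations from random deletions to oblivious constant-rate edits over constant alphabets. Building on Blocki et al. (2021) and Gupta (2024), they bound the operator and Hilbert–Schmidt norms of a multiscale deletion channel. Our Lemma 1 is a version of that estimate for independent bursts. The polylogarithmic factor in the estimate leads only to a superpolynomial attack, and Theorem 8(b) shows that this loss is inherent for deletions under our assumption. Combining shifts with noise in the Fourier analysis of edit distance goes back to Khot and Naor (2006).

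**Probabilistic automata.** Kearns et al. (1994) showed that automata can generate noisy parities. Wang and Shang (2025) use the learning algorithm of Clark and Thollard (2004) to argue that deterministic automata with distinguishable states give detectable watermarks. We need neither restriction, and our attack does not learn the automaton. Proposition 5 adapts the decomposition that Forbes and Kelley (2018) use to fool branching programs with bounded independence plus noise.

## 3 Preliminaries

Fix a finite vocabulary $\mathcal V$ with $|\mathcal V|\ge2$ and a distribution $\mu$ on $\mathcal V$ with full support. The *memoryless model* draws tokens independently from $\mu$, and $U=\mu^n$ is the law of $n$ tokens. A scheme that claims robustness for all models of sufficient constant entropy must handle such models. We write $x_{i:j}$ for a substring and $x_{i:}$ for a suffix. Logarithms are binary.

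A watermarking scheme consists of a key generator, a watermarked generation procedure and a detector $\mathsf{Detect}_{\mathsf{sk}}$. Different texts are generated with independent randomness. Let $P_{\mathsf{sk}}$ be the law of $n$ watermarked tokens on the memoryless model. The *false-positive rate* is at most $\alpha$ if every fixed text is accepted with probability at most $\alpha$ over the key and the detector's coins.

**Definition 1 (Width).** A distribution $P$ on $\mathcal V^n$ has width at most $S$ if, for each $s$, the matrix $(P(uv))_{u\in\mathcal V^s,\,v\in\mathcal V^{n-s}}$ has rank at most $S$. A detector has width at most $S$ if, for each key and input length, it is an $S$-state probabilistic automaton that reads its input once from left to right. Its transitions may depend on the position. A generator has width at most $S$ if every $P_{\mathsf{sk}}$ does.

If an $S$-state probabilistic automaton supplies the decoder's noise, then prefix and suffix are independent given the current state, so the generator has width at most $S$. This covers both the deterministic and the nondeterministic automata of Wang and Shang. More generally, a generator that carries $\log S$ bits between tokens has width at most $S$, however long its key is and however much it computes.

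**Definition 2 (Undetectability).** An adversary may request watermarked texts from models of its choice. It then receives a challenge text from a model of its choice, either watermarked or unwatermarked. Its advantage is the difference between its acceptance probabilities in the two cases. Adversaries are circuits, and their models count towards their size. A scheme is *undetectable* if all polynomial-size adversaries have negligible advantage. It has *security* $t$ if all adversaries of size $t$ have advantage at most $1/t$.

A *two-text* adversary uses only the memoryless model and requests one text before the challenge.

**Definition 3 (Oblivious channel).** A *script* on $n$ tokens is a word over $\mathcal V\sqcup[n]$ whose indices are strictly increasing. It acts on $x\in\mathcal V^n$ by replacing each index $i$ with $x_i$. Its *loss* is the number of missing indices. Its *cost* is its loss plus the number of literal tokens, and bounds the edit distance between input and output. An *oblivious channel* is a distribution over scripts. Its *rate* is its expected loss divided by $n$.

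The channels in Section 4 preserve length, so cost is twice loss. Loss is subadditive under composition.

**Channels as operators.** Let a channel $W$ have input $X$ of a specified law and output $Y$ of law $\nu$. Define $(Wf)(y)=\mathbb E[f(X)\mid Y=y]$ on the support of $\nu$. This operator contracts every $L^r$ norm, and composing channels composes their operators. Let $\sigma_a$ be its positive singular values on mean-zero functions, and put
$$\sigma(W)=\max_a\sigma_a,\qquad N_p(W)=\sum_a\sigma_a^p .$$
Both are zero if there are no such values. Neither increases when the output is processed further. The input law is a power of $\mu$ unless stated otherwise.

## 4 Constructing the erasing channel

Throughout, $1/\gamma\ge4$ is an integer. Let $W$ be a length-preserving oblivious channel on blocks of $L$ tokens, with output law $\nu$.

### 4.1 Burst deletions

For $m\ge1$, put $\Lambda=\log(2m)$ and $D=\max(1,m/\Lambda^2)$. We define a random burst length $\Delta$. For each $i\ge0$ with $2^i\le D$, the burst has type $i$ with probability $\gamma2^{-i}/(i+1)^2$, and is then uniform on $[2^i]$. With the remaining probability, $\Delta=0$.

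For independent copies $\Delta_j$, let $T_h=\sum_{j\le h}(1+\Delta_j)$. The channel $\mathsf{Del}_{m,\gamma}$ maps $m$ blocks $y_1,\dots,y_m$ to $y_{T_1},\dots,y_{T_m}$, where blocks with index above $m$ are fresh samples from $\nu$. It preserves $\nu^m$.

Let $Q$ be the $m\times m$ matrix $Q(g,h)=\Pr[T_h=g]$, with singular values $q_b$.

**Lemma 1.** The channel $\mathsf{Del}_{m,\gamma}$ has rate at most $2\gamma$. For fixed $\gamma$, we have $T_m-m\le4\gamma m$ except with probability $m^{-\omega(1)}$, and at most $T_m-m$ blocks are lost. Moreover,
$$\|Q\|^2\le1-\gamma/2,\qquad \sum_bq_b^2\le G(m,\gamma):=3\log^4(2m)/\gamma .$$

For $p\ge2$, define
$$\Theta_p=N_p(W)\sum_bq_b^p .$$
By Lemma 1, $\Theta_p\le N_p(W)\,G(m,\gamma)$.

**Lemma 2.** If $\Theta_p\le1/2$, then $N_p(\mathsf{Del}_{m,\gamma}\circ W^{\otimes m})\le1$.

Suppose that $N_p(W)\le1$. The lemma lets us pass from one block to $m$ blocks by increasing $p$ by $\log(2G)/\log(1/\sigma(W))$. To make these increases summable, we drive $\sigma(W)$ down as the blocks grow.

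### 4.2 Biased overwriting

Statistics that involve two or more blocks are already damped by $\sigma(W)^2$. It remains to damp sums of single-block statistics. A random shift handles sums whose coefficients vary quickly. For the other sums, we overwrite a few blocks with samples from a distribution with a hidden random bias. The receiver cannot separate this bias from the original fluctuation of the sum.

**Lemma 3.** Suppose that $N_p(W)\le1$ for some $p\ge2$, and that for some $r>2$ we have $\|Wf\|_r\le\|f\|_2$ for all $f$. For every $\zeta\in(0,1)$ there are $m\ge2$ and a length-preserving oblivious channel $\mathsf{Mask}$ of rate at most $2\gamma$ such that
$$\log m=O_r\!\left(p\log\frac1{\gamma\zeta}\right),\qquad \sigma(\mathsf{Mask}\circ\mathsf{Del}_{m,\gamma}\circ W^{\otimes m})\le\sigma(W)^2+\zeta .$$

Iterating Lemmas 2 and 3 gives the channels we need.

**Proposition 4.** There are a constant $p=p(\mu,\gamma)$, lengths $1=L_0<L_1<\cdots$, and length-preserving oblivious channels $W_j$ on $L_j$ tokens, of rate at most $9\gamma$, such that
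$$N_p(W_j)\le1,\qquad \sigma(W_j)\le(1-\gamma)^{(3/2)^j},\qquad \log L_j=O_{\mu,\gamma}\big((3/2)^j\big).$$

### 4.3 The eraser

Given $\delta\in(0,1)$, put $\gamma=1/\lceil30/\delta\rceil$. The channel $\mathcal E_n$ is defined as follows.

1. Take the largest $j$ with $L_j\le\log n$, and put $m=\lfloor n/L_j\rfloor$.
2. Apply $W_j$ independently to each of the first $m$ blocks of $L_j$ tokens.
3. Apply $\mathsf{Del}_{m,\gamma}$ to these blocks.
4. Overwrite the remaining $n-mL_j$ tokens with a fixed token.

A block has only polynomially many values. This keeps both the channel and the tests below efficient.

## 5 Limits of automaton-based watermarking schemes

### 5.1 General edits

A *$Z$-test* is a family of at most $Z$ functions from texts to $[-1,1]$, each computable to $b$ bits by a circuit of size $\mathrm{poly}(Z,b)$. A distribution $P$ *passes* if $|\mathbb E_Pf-\mathbb E_Uf|\le1/Z$ for every $f$ in the family.

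**Proposition 5.** Let $\mathcal C=\mathsf{Del}_{m,\gamma}\circ W^{\otimes m}$ act on $n=mL$ tokens, and suppose that $\Theta_p\le1/2$. For all $S\ge1$ and $\varepsilon\in(0,1)$ there is a $Z$-test, with $Z=(m|\mathcal V|^LS/\varepsilon)^{O(p)}$, such that every $P$ that passes it satisfies the following.

(a) If $P$ has width at most $S$, then $d_{\mathrm{TV}}(\mathcal CP,\mathcal CU)\le\varepsilon$.

(b) Every detector of width at most $S$ accepts $\mathcal CP$ and $\mathcal CU$ with probabilities that differ by at most $\varepsilon$.

Here $\mathcal CP$ denotes the output law when the input has law $P$.

**Theorem 6 (Universal erasure).** Fix $\mu$ and $\delta\in(0,1)$. The script of $\mathcal E_n$ has cost at most $\delta n$ except with probability $n^{-\omega(1)}$. It can be sampled within statistical error $2^{-n}$ by a circuit of size $\mathrm{poly}(n)$. There is $C=C(\mu,\delta)$ such that, for all large $n$ and all $S,\varepsilon$, conclusions (a) and (b) hold for $\mathcal C=\mathcal E_n$ with a $Z$-test, where
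$$Z=(nS/\varepsilon)^C .$$

**Corollary 7.** Let $n=n(\lambda)\to\infty$ be polynomially bounded. Suppose that a scheme has false-positive rate at most $\alpha$, and that all polynomial-size two-text adversaries have negligible advantage. If its generator or its detector has width $\mathrm{poly}(\lambda)$, then
$$\Pr_{\mathsf{sk},\ x\sim P_{\mathsf{sk}}}\big[\mathsf{Detect}_{\mathsf{sk}}(\mathcal E_n(x))=\mathsf{true}\big]\le\alpha+\mathrm{negl}(\lambda).$$
In the generator case, $\mathbb E_{\mathsf{sk}}\,d_{\mathrm{TV}}(\mathcal E_nP_{\mathsf{sk}},\mathcal E_nU)$ is negligible.

By averaging, each such scheme also has one fixed script of cost at most $\delta n$ that lowers its detection probability to at most $(1+o(1))\alpha+\mathrm{negl}(\lambda)$.

### 5.2 Deletions and fresh tokens

The eraser chooses the tokens it writes carefully. We now show that this is necessary, under a sparse parity assumption.

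A *$\beta$-pattern* is a script that keeps at least $\beta n$ indices, has length at most $n/\beta$, and has blanks in place of literals. The blanks are filled with independent uniform tokens. Every deletion of at most $(1-\beta)n$ fixed positions is a $\beta$-pattern.

Let $N=N(k)$ be the least odd integer that is at least $k\lceil k^{1/3}\rceil$. For a uniformly random $k$-subset $A\subseteq[N]$, let $\mathcal D_A$ have density $1+\frac13\prod_{i\in A}z_i$ relative to the uniform law on $\{\pm1\}^N$. We say that *sparse parity has hardness $t(k)$* if circuits of size $t(k)$ distinguish independent samples of $\mathcal D_A$ from uniform samples with advantage at most $1/t(k)$.

This is the decision problem for sparse parities with noise rate $1/3$, with the label placed among the coordinates. To our knowledge, the best attacks in this range cost $k^{\Omega(k)}$; see Blum et al. (2003) and Valiant (2015).

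**Theorem 8 (Optimal security under deletions).**

(a) Fix $\mu$ and $\delta\in(0,1)$, and let $n$ be large. Suppose that a scheme has a generator or detector of width at most $S$ and false-positive rate at most $1/3$. Suppose that, on the memoryless model, it detects with probability at least $2/3$ after every fixed deletion of at most $\delta n$ positions. Then some two-text adversary has size $(nS)^{O(\log\log n)}$ and advantage $(nS)^{-O(\log\log n)}$.

(b) Fix $\beta\in(0,1)$ and a vocabulary of even size. Suppose that sparse parity has hardness $2^{\omega(k)}$. Then there is an efficient undetectable scheme, driven by a probabilistic automaton with $\mathrm{poly}(\lambda)$ states, with false-positive rate at most $2^{-\lambda}$. On the uniform model and at some length $n=\mathrm{poly}(\lambda)$, it detects with probability $1-\mathrm{negl}(\lambda)$ after every fixed $\beta$-pattern. If the hardness is $k^{\Omega(k)}$, its security is $\lambda^{\Omega(\log\log\lambda)}$.

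Part (b) is proved in Appendix C. All other proofs are in Appendix B.

## 6 Conclusion

On a memoryless model, a polynomial-size automaton can neither generate nor detect a watermark that is undetectable and robust to oblivious edits at a constant rate. One channel defeats all such schemes. Against deletions alone, automata can be undetectable under a sparse parity assumption, and under its strong form their best security is $\lambda^{\Theta(\log\log\lambda)}$.

## A Limitations

The results are asymptotic, and the exponent $C$ is not optimized. The distinguishers are non-uniform: they contain tables of singular vectors, although these do not depend on the scheme. The erasure theorem concerns a fixed memoryless model. It does not exclude robustness when the entropy per token grows with $\lambda$, or on particular models with memory. We count edits and do not measure fluency.

The construction in Theorem 8(b) is proved robust only on the uniform model and only against editors who do not see the text. Its assumption uses polynomial sparsity, and we do not derive it from the logarithmic-sparsity assumption of Wang and Shang.

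## B Proofs of technical results

### B.1 Proof of Lemma 1

We have $\mathbb E\Delta\le\gamma\sum_{i\ge0}(i+1)^{-2}\le2\gamma$ and $\Pr[\Delta\ge1]\ge\gamma$. The number of lost blocks equals the number of $h\le m$ with $T_h>m$, which is at most $T_m-m=\sum_{j\le m}\Delta_j$. This gives the rate. Since $\Delta\le D$, a Chernoff bound gives
$$\Pr[T_m-m>4\gamma m]\le e^{-2\gamma m/(3D)}=m^{-\omega(1)} .$$

The column sums of $Q$ are at most one. The sum $u_g$ of row $g$ is the probability that the walk visits $g$; put $u_0=1$. A union bound over the last visited point before $g$ gives
$$1-u_g\le\sum_{d\ge1}\Pr[\Delta\ge d]=\mathbb E\Delta\le1/2 .$$
Hence $1-u_g\ge\gamma u_{g-1}\ge\gamma/2$, and the Schur test gives $\|Q\|^2\le1-\gamma/2$.

Fix $h$ and put $z=\min(D,\gamma h/\Lambda^3)$. If $z\ge1$, choose $i$ with $z/2<2^i\le z$. Since $i+1\le\Lambda$, the probability that none of the first $h$ bursts has type $i$ is at most $\exp(-h\gamma2^{-i}/\Lambda^2)\le e^{-\Lambda}\le1/m$. Given any sequence of types that contains $i$, each value of $T_h$ has probability at most $2^{-i}$. Thus
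$$\max_gQ(g,h)\le\frac1m+\frac2D+\frac{2\Lambda^3}{\gamma h}.$$
This also holds, trivially, when $z<1$. Therefore
$$\sum_{g,h}Q(g,h)^2\le\sum_h\max_gQ(g,h)\le1+2\Lambda^2+2\Lambda^4/\gamma\le3\Lambda^4/\gamma .\qquad\square$$

### B.2 An expansion of the channel, and the proof of Lemma 2

In this subsection, strings and positions are measured in blocks. Write the singular value decompositions
$$\kappa(x,y):=\frac{W(y\mid x)}{\nu(y)}-1=\sum_a\sigma_a\varphi_a(x)\psi_a(y),\qquad Q(g,h)=\sum_bq_b\,u_b(g)v_b(h).$$
The $\varphi_a$ are orthonormal and have mean zero under $\mu^L$. The same holds for the $\psi_a$ under $\nu$. For strings $x,y$ of at most $m$ blocks, define
$$K(x,y)=\mathbb E\prod_{h\le|y|:\ T_h\le|x|}\big(1+\kappa(x_{T_h},y_h)\big).$$
For every $x$, the function $K(x,\cdot)$ is nonnegative and has mean one under $\nu^{|y|}$. When $|x|=|y|=m$, it is the density, relative to $\nu^m$, of the output of $\mathsf{Del}_{m,\gamma}\circ W^{\otimes m}$ on input $x$.

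A *letter* is a pair $(a,b)$. For a nonempty word $w=(a_1,b_1)\cdots(a_k,b_k)$, put $\sigma_w=\prod_i\sigma_{a_i}q_{b_i}$ and
$$F_{w,s}(x)=\sum_{0=s_0<s_1<\dots<s_k=s}\ \prod_{i=1}^ku_{b_i}(s_i-s_{i-1})\,\varphi_{a_i}(x_{s_i}),\qquad F_w(x)=\sum_{s\le|x|}F_{w,s}(x).$$
Define $H_{w,t}(y)$ and $H_w(y)$ in the same way from $v_b$ and $\psi_a$. For the empty word, put $\sigma_w=F_w=H_w=1$. Words longer than $m$ give zero functions.

Expand the product that defines $K$. By independence of increments,
$$\Pr[T_{t_i}=s_i\text{ for all }i]=\prod_iQ(s_i-s_{i-1},\,t_i-t_{i-1}).$$
Substituting the two decompositions gives
$$K(x,y)=\sum_w\sigma_wF_w(x)H_w(y).\tag{1}$$

The products $\prod_i\varphi_{a_i}(x_{s_i})$ are orthonormal. Index them by $k$, the $a_i$ and the gaps $s_i-s_{i-1}$. The coefficient vector of $F_w$ is then $\bigotimes_i(e_{a_i}\otimes u_{b_i})$, restricted to gaps with sum at most $|x|$. Before this restriction, the vectors of distinct words are orthonormal. Hence
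$$\Big\|\sum_wc_wF_w\Big\|_2\le\|c\|_2 .\tag{2}$$
The same argument proves (2) for the families $(F_{w,s})_w$, $(H_w)_w$ and $(H_{w,t})_w$, for each fixed $s$ or $t$.

By (1) and (2), the operator of the channel on mean-zero functions is the diagonal operator $(\sigma_w)_{w\ne\emptyset}$ composed with two contractions. Its value of $N_p$ is therefore at most
$$\sum_{w\neq\emptyset}\sigma_w^p=\sum_{k\ge1}\Theta_p^k\le1.\tag{3}$$
This proves Lemma 2. $\square$

### B.3 Proof of Lemma 3

**Parameters.** Put $\xi=\gamma\zeta/8$, $M=\xi^{-p}$ and $\ell=\lceil1/\xi\rceil$. Define $B\ge1$ by $\sqrt M B^{1-r/2}=\xi$. Let
$$m=\frac\ell\gamma\left\lceil\Big(\frac{4\pi BM}{\gamma\zeta}\Big)^2\right\rceil,\qquad A=\gamma m .$$
The required bound on $\log m$ holds.

Call an index $a$ *large* if $\sigma_a>\xi$. There are at most $M$ large indices. For each of them, let $g_a$ be $(W\varphi_a)\mathbf 1\{|W\varphi_a|\le B\}$ minus its mean. Since $W\varphi_a$ has mean zero and $\|W\varphi_a\|_r\le1$,
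$$|g_a|\le2B,\qquad \|W\varphi_a-g_a\|_2\le B^{1-r/2}.\tag{4}$$

**The channel.** $\mathsf{Mask}$ has two steps.

1. *Shift.* Delete the first $j$ blocks, where $j$ is uniform in $\{0,\dots,A-1\}$, and append $j$ fresh blocks from $\nu$.
2. *Overwrite.* Divide the blocks into $\ell$ equal consecutive windows. For each window $i$ and each large $a$, draw $\theta_{i,a}\in[-1,1]$ independently with density $\cos^2(\pi\theta/2)$. Independently with probability $\gamma$, replace each block of window $i$ by a fresh sample from
$$\nu(y)\Big(1+\frac1{2BM}\sum_{a\text{ large}}\theta_{i,a}g_a(y)\Big).$$

The last expression is a probability distribution by (4). Both steps are oblivious and have rate at most $\gamma$.

**Reduction to sums.** Let $f$ be a mean-zero function of the $m$ input blocks with $\|f\|_2=1$. Decompose it orthogonally as $\sum_hf_h(x_h)+f_{\ge2}$, where each $f_h$ has mean zero and every product-basis term of $f_{\ge2}$ involves at least two blocks. Then $\|W^{\otimes m}f_{\ge2}\|_2\le\sigma(W)^2$. It suffices to show that the full channel maps $\sum_hf_h(x_h)$ to a function of norm at most $\zeta$.

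After $W^{\otimes m}$ and the deletions, this function becomes $\sum_h(Wf'_h)(y_h)$, where $f'_h=\sum_gQ(g,h)f_g$. Here we use that the output has law $\nu^m$ for every deletion pattern. Since $\|Q\|\le1$, we have $\sum_h\|f'_h\|_2^2\le1$.

Put $f'_h=0$ for $h>m$. The shift replaces $f'_h$ by $f''_h=A^{-1}\sum_{j=0}^{A-1}f'_{h+j}$, and
$$\|f''_h\|_2\le A^{-1/2},\qquad \sum_h\|f''_{h+1}-f''_h\|_2^2\le4/A^2 .$$

We now make three approximations. In each, the errors at different positions are orthogonal.

- Replace each $f''_h$ by its value $f^{(i)}$ at the first position of its window $i$. By Cauchy–Schwarz within each window, the $L^2$ error is at most $(m/\ell)(2/A)\le2\xi/\gamma$.
- Put $c_{i,a}=\langle f^{(i)},\varphi_a\rangle$ and replace $Wf^{(i)}$ by $\sum_{a\text{ large}}c_{i,a}W\varphi_a$. The error is at most $\xi\sqrt{m/A}\le\xi/\gamma$.
- Replace each $W\varphi_a$ by $g_a$. By (4), the error is at most $\sqrt MB^{1-r/2}\sqrt{m/A}\le\xi/\gamma$.

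The total error is at most $\zeta/2$, and the overwriting operator does not increase it. We are left with
$$\Psi(y)=\sum_i\ \sum_{h\in\text{window }i}\ \sum_{a\text{ large}}c_{i,a}g_a(y_h),\qquad \|c\|_2^2\le\ell/A .$$

**The effect of the bias.** Let $Y\sim\nu^m$ be the input of the overwriting step and $Y'$ its output. Given $\theta$, the density of $Y'$ relative to $\nu^m$ is
$$\mathcal L_\theta(y')=\prod_i\prod_{h\in\text{window }i}\Big(1+\frac\gamma{2BM}\sum_a\theta_{i,a}g_a(y'_h)\Big).$$
Given $Y'$ and $\theta$, block $h$ was left unchanged with probability $1-\gamma$ divided by its factor in this product. If it was overwritten, then $g_a(Y_h)$ has conditional mean zero. Consequently,
$$\mathbb E[\Psi(Y)\mid Y',\theta]=(1-\gamma)\frac{2BM}\gamma\,\big\langle c,\nabla_\theta\ln\mathcal L_\theta(Y')\big\rangle .$$

Let $\Pi$ be the joint density of $\theta$. It vanishes on the boundary of the cube. Integration by parts, as in the proof of the van Trees inequality (Gill and Levit, 1995), gives
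$$\mathbb E[\nabla_\theta\ln\mathcal L_\theta(Y')\mid Y']=-\mathbb E[\nabla\ln\Pi(\theta)\mid Y'] .$$
The coordinates of $\nabla\ln\Pi(\theta)$ are independent, with mean zero and variance $\int_{-1}^1\pi^2\sin^2(\pi u/2)\,du=\pi^2$. Hence
$$\big\|\mathbb E[\Psi(Y)\mid Y']\big\|_2\le\frac{2\pi BM}\gamma\sqrt{\ell/A}\le\zeta/2 .\qquad\square$$

### B.4 Proof of Proposition 4

Constants in this proof depend only on $\mu$ and $\gamma$. Let $W_0$ resample a single token from $\mu$ with probability $\gamma$. Then $\sigma(W_0)=1-\gamma$, and $N_{p_0}(W_0)\le1$ for some constant $p_0\ge2$.

We use the general hypercontractivity theorem (O'Donnell, 2014, Chapter 10). For $r>2$, it gives $\|W_0^{\otimes L}f\|_r\le\|f\|_2$ for all $L$ and $f$, provided that
$$1-\gamma\le(r-1)^{-1/2}\big(\min_v\mu(v)\big)^{1/2-1/r}.$$
Fix $r>2$ close enough to $2$ for this to hold. Each $W_j$ below is $W_0^{\otimes L_j}$ followed by another channel, so it satisfies the same norm inequality.

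Put
$$\gamma_j=2^{-j}\gamma,\qquad\rho_j=(1-\gamma)^{(3/2)^j},\qquad\zeta_j=\rho_j^{3/2}-\rho_j^2\ge\gamma\rho_j^2/2 .$$
Suppose that $\sigma(W_j)\le\rho_j$ and $N_{p_j}(W_j)\le1$. Apply Lemma 3 with $\gamma_j$ and $\zeta_j$, and let $W_{j+1}$ be the resulting composite channel on $L_{j+1}=m_jL_j$ tokens. Then
$$\sigma(W_{j+1})\le\rho_{j+1},\qquad\log m_j=O\big(p_j(3/2)^j\big).$$
Let $G_j=G(m_j,\gamma_j)$ and
$$p_{j+1}=p_j+\frac{\log(2G_j)}{\log(1/\rho_j)} .$$
Then $N_{p_{j+1}}(W_j)\le\rho_j^{p_{j+1}-p_j}=1/(2G_j)$. Lemma 2 applies, and $\mathsf{Mask}$ does not increase singular values, so $N_{p_{j+1}}(W_{j+1})\le1$.

Since $\log(2G_j)=O(j+1+\log p_j)$, we have
$$p_{j+1}\le p_j\Big(1+O\big((j+1)(2/3)^j\big)\Big).$$
The product of these factors converges, so $p=\sup_jp_j$ is finite. It follows that $\log L_j=\sum_{i<j}\log m_i=O((3/2)^j)$. The rate is at most $\gamma+\sum_j4\gamma_j=9\gamma$. $\square$

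### B.5 Proof of Proposition 5

We use the notation of Appendix B.2. Norms of functions of $y$ are taken under $\nu^m$. Put
$$\tau=\frac{\varepsilon}{8m^2\sqrt{2S}},\qquad N=2\tau^{-p}m|\mathcal V|^L,\qquad B=\frac{48m^3N}\varepsilon,\qquad\eta=\frac\varepsilon{2NB^2}.$$

**Splitting the expansion.** Call a word *heavy* if $\sigma_w>\tau$. By (3), there are at most $2\tau^{-p}$ heavy words. Let $\partial$ be the set of non-heavy words whose proper prefixes are all heavy. There are at most $m|\mathcal V|^L$ letters, so $|\partial|\le N$.

The non-heavy words are exactly the words $ww'$ with $w\in\partial$, and this factorization is unique. Also
$$F_{ww'}(x)=\sum_sF_{w,s}(x)F_{w'}(x_{s+1:}),$$
and likewise for $H$. Summing over $w'$ by (1) gives
$$K(x,y)=K_0(x,y)+\sum_{s=1}^mR_s(x,y),$$
where
$$K_0(x,y)=\sum_{w\text{ heavy}}\sigma_wF_w(x)H_w(y),$$
$$R_s(x,y)=\sum_{t=1}^m\Big(\sum_{w\in\partial}\sigma_wF_{w,s}(x)H_{w,t}(y)\Big)K(x_{s+1:},y_{t+1:}).$$
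The function $H_{w,t}$ depends only on $y_{1:t}$, and the last factor is a density in $y_{t+1:}$. By (2), for every vector $c$ and every suffix $x'$,
$$\Big\|\sum_t\Big(\sum_{w\in\partial}\sigma_wc_wH_{w,t}(y)\Big)K(x',y_{t+1:})\Big\|_1\le m\tau\|c\|_2 .\tag{5}$$

**The test.** Let $\mathbf F_0=(F_w)_{w\text{ heavy}}$, and let $\mathbf F_s=(F_{w,s})_{w\in\partial}$ for $s\in[m]$. Each vector has at most $N$ coordinates, and $\mathbb E_U\mathbf F_s\mathbf F_s^{\top}\preceq I$ by (2). Define the cutoffs
$$\chi_s=\min\big\{1,\max\{0,\,2-2\|\mathbf F_s\|_2^2/B^2\}\big\},\qquad\chi=\prod_{s=0}^m\chi_s .$$
Then $\chi_s=0$ when $\|\mathbf F_s\|_2\ge B$, and $1-\chi_s\le\|\mathbf F_s\|_2^2/B^2$. For $s\ge1$, both $\mathbf F_s$ and $\chi_s$ depend only on $x_{1:s}$.

The test consists of $\chi$, the coordinates of $\chi\mathbf F_0/B$, and the entries of $\chi_s^2\mathbf F_s\mathbf F_s^\top/B^2$ for $s\in[m]$. All take values in $[-1,1]$. They can be evaluated from tables of $u_b$ and $\varphi_a$ by the recursion
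$$F_{w(a,b),s}(x)=\varphi_a(x_s)\sum_{0\le s'<s}u_b(s-s')F_{w,s'}(x),$$
with $F_{\emptyset,s}=\mathbf 1\{s=0\}$. Intermediate values are at most exponentially large and the cutoffs are Lipschitz, so polynomially many bits of precision suffice. We obtain a $Z$-test for some $Z\ge1/\eta$ of the stated size.

Suppose that $P$ passes, and let $\mathbb E$ denote expectation under either $P$ or $U$. Since $\mathbb E_U(1-\chi)\le(m+1)N/B^2$ and $NB^2\eta\le1$,
$$\mathbb E(1-\chi)\le3mN/B^2,\qquad\mathbb E\,\chi_s^2\mathbf F_s\mathbf F_s^\top\preceq2I\quad(s\in[m]).\tag{6}$$

**Terms common to both parts.** Write
$$K=\chi K_0+\Big[(1-\chi)K-\sum_s(\chi_s-\chi)R_s\Big]+\sum_s\chi_sR_s .$$
The expectations of $\chi K_0$ under $P$ and $U$ differ by at most $NB\eta\le\varepsilon/2$ in $L^1$.

We have $0\le\chi_s-\chi\le1-\chi$, and $\chi_s-\chi$ vanishes when $\|\mathbf F_s\|_2\ge B$. By (5) and (6), the expectation of the bracket has $L^1$ norm at most
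$$(1+m^2B)\cdot3mN/B^2\le\varepsilon/8$$
under either law.

It remains to show that each $\mathbb E[\chi_sR_s]$ contributes at most $m\tau\sqrt{2S}=\varepsilon/(8m)$. The total difference is then at most $\varepsilon/2+2(\varepsilon/8+\varepsilon/8)=\varepsilon$.

**Part (a).** Both $P$ and $U$ have width at most $S$. Let
$$c(X_{s+1:})=\mathbb E[\chi_s\mathbf F_s\mid X_{s+1:}] .$$
Consider the linear map $v\mapsto\langle v,c(X_{s+1:})\rangle$ from $\mathbb R^\partial$ to square-integrable functions of the suffix. Its norm is at most $\sqrt2$ by (6). It factors through conditional expectation from the prefix to the suffix, so its rank is at most $S$. Its squared Hilbert–Schmidt norm, which equals $\mathbb E\|c(X_{s+1:})\|_2^2$, is therefore at most $2S$. Conditioning on the suffix and applying (5) gives
$$\|\mathbb E[\chi_sR_s]\|_1\le m\tau\sqrt{2S}.$$

**Part (b).** Let $D(y)$ be the acceptance probability of the detector. For each $t$, write
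$$D(y)=\sum_zA_{t,z}(y_{1:t})\,D_{t,z}(y_{t+1:}),$$
where $A_{t,z}$ is the probability of being in state $z$ after $t$ blocks, and $0\le D_{t,z}\le1$. Put $c^{t,z}_w=\sigma_w\langle A_{t,z},H_{w,t}\rangle$ for $w\in\partial$. The adjoint form of (2) gives
$$\|c^{t,z}\|_2\le\tau\|A_{t,z}\|_2\le\tau\sqrt{\mathbb E_yA_{t,z}} .$$
The mean of $D_{t,z}\,K(x_{s+1:},\cdot)$ lies in $[0,1]$. Hence, by (6),
$$\big|\langle D,\mathbb E[\chi_sR_s]\rangle\big|\le\sum_{t,z}\mathbb E\big|\chi_s\langle\mathbf F_s,c^{t,z}\rangle\big|\le\sqrt2\,\tau\sum_{t,z}\sqrt{\mathbb E_yA_{t,z}}\le m\tau\sqrt{2S}.$$
The last step uses $\sum_zA_{t,z}=1$. $\square$

### B.6 Proof of Theorem 6

Write $L=L_j$. The losses in step 2 are independent, lie in $[0,L]$, and have mean at most $9\gamma L$. By Hoeffding's inequality, they total at most $10\gamma n$ except with probability $e^{-2\gamma^2m}$. Step 3 loses at most $4\gamma n$ tokens except with probability $n^{-\omega(1)}$. For large $n$, step 4 loses at most $\gamma n$. The cost is thus at most $30\gamma n\le\delta n$.

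The channel $W_j$ is supported on $2^{O(L)}=\mathrm{poly}(n)$ scripts. So $W_j$, $\nu$ and $\Delta$ can all be sampled from tables of polynomial size.

Since $L_{j+1}>\log n$, Proposition 4 gives $(3/2)^j=\Omega(\log\log n)$. Hence $\sigma(W_j)\le(\log n)^{-c}$ for a constant $c>0$. With $p'=p+5/c$,
$$\Theta_{p'}\le(\log n)^{-5}\,G(m,\gamma)\le1/2$$
for large $n$. Apply Proposition 5 with the constant $p'$ to the first $mL$ tokens, noting that $|\mathcal V|^L=\mathrm{poly}(n)$. Passing to this prefix does not increase the width of $P$. Appending fixed tokens only changes the final acceptance probabilities of a detector. $\square$

### B.7 Proofs of Corollary 7 and Theorem 8(a)

**From a test to an adversary.** Suppose that $P_{\mathsf{sk}}$ fails a $Z$-test with probability $u$ over the key. The adversary picks a uniformly random function $f$ from the test and puts $\bar f=f-\mathbb E_Uf$. Given a watermarked text $X$ and a challenge $X'$, it accepts with probability
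$$\tfrac12+\tfrac18\bar f(X)\bar f(X').$$
If the challenge is unwatermarked, it accepts with probability $1/2$. Otherwise $X$ and $X'$ are independent given the key, and it accepts with probability
$$\frac12+\frac18\,\mathbb E_{\mathsf{sk},f}\big(\mathbb E_{P_{\mathsf{sk}}}\bar f\big)^2\ge\frac12+\frac u{8Z^3}.\tag{7}$$
A circuit of size $\mathrm{poly}(Z,b)$ implements this with error $2^{-b}$.

**Corollary 7.** Fix $c$ and use Theorem 6 with $\varepsilon=\lambda^{-c}$. Then $Z$ is polynomial, so (7) with $b=\lambda$ shows that $u$ is negligible. The law $\mathcal E_nU$ does not depend on the key, so it is accepted with probability at most $\alpha$. The detection probability is therefore at most $\alpha+u+\lambda^{-c}$. In the generator case, the expected distance is at most $u+\lambda^{-c}$. The channel does not depend on $c$, and $c$ is arbitrary. $\square$

**Theorem 8(a).** Put $\gamma=1/\lceil4/\delta\rceil$ and $m=n$, and let $W$ be the identity on one token. By Lemma 1,
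$$\Theta_p\le|\mathcal V|\,(1-\gamma/2)^{(p-2)/2}\,G(n,\gamma)\le1/2$$
for some $p=O(\log\log n)$.

Apply $\mathsf{Del}_{n,\gamma}$ and keep the first $n-\lfloor\delta n\rfloor$ outputs. With probability $1-o(1)$, this script deletes $\lfloor\delta n\rfloor$ tokens and writes none. The detector thus accepts with probability at least $2/3-o(1)$ when the input is watermarked, and at most $1/3$ when the input has law $U$. Proposition 5 with $\varepsilon=1/8$ forces $u\ge1/8$ for large $n$. Now apply (7) with $Z=(nS)^{O(\log\log n)}$ and $b=O(\log Z)$. $\square$

## C An undetectable watermark for oblivious deletions

We prove Theorem 8(b). Constants may depend on $\beta$, and $\lambda$ is large. Put
$$k=\lceil\log\lambda\rceil,\qquad N=N(k),\qquad J=\lceil k^{1/3}\rceil^2,\qquad n_0=N^{J+1}=2^{o(k)} .$$
The text consists of $M$ *segments* of length $n_0$, where $M=\mathrm{poly}(\lambda)$ is chosen below. Divide each segment repeatedly into $N$ equal intervals. A *frame* is one of these intervals of length between $N^2$ and $n_0$. Its $N$ children are its *cells*, and their length $\ell\ge N$ is odd.

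### C.1 Every pattern is nearly affine on some frames

Fix a $\beta$-pattern. Assign each output position to the last input index that appears at or before it in the script, or to index $1$ if there is none. Let $\mathrm{len}(I)$ be the number of output positions assigned to an input interval $I$.

**Lemma 9.** There is an integer $c=c(\beta)$ such that at least a $\beta/4$ fraction of the segments contain a frame whose cells $C_1,\dots,C_N$, of length $\ell$, satisfy the following.

(i) At least $\beta N/4$ cells are *dense*, meaning that at least $\beta\ell/4$ of their positions are kept.

(ii) For some integer $d\in[0,c\ell]$, we have $\sum_i|\mathrm{len}(C_i)-d|\le ck\ell$.

*Proof.* We use an energy increment argument. Let $a(I)$ be the kept fraction of $I$, and let $b(I)=\mathrm{len}(I)/|I|$. For a frame $I$, put
$$v(I)=\sqrt{b(I)}-\frac1N\sum_i\sqrt{b(C_i)} .$$
This is nonnegative by concavity.

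Let $I_0\supset\dots\supset I_J$ be the intervals that contain a uniformly random input position, starting from its segment. At every level, $\mathbb Ea(I_j)\ge\beta$ and $\mathbb Eb(I_j)\le1/\beta$. The sum $\sum_{j<J}\mathbb Ev(I_j)$ telescopes and is at most $\mathbb E\sqrt{b(I_0)}\le1/\beta$. Choose $j<J$ with $\mathbb Ev(I_j)\le1/(\beta J)$.

We have $a(I_j)\ge\beta/2$ with probability at least $\beta/2$. By Markov's inequality, with probability at least $\beta/4$ all three of the following hold:
$$a(I_j)\ge\beta/2,\qquad b(I_j)\le8/\beta^2,\qquad v(I_j)\le8/(\beta^2J).$$
Such a frame satisfies (i). Write $b$ and $v$ for its values, and $b_i=b(C_i)$. The average of $(\sqrt{b_i}-\sqrt b)^2$ equals $2v\sqrt b$, and the average of $(\sqrt{b_i}+\sqrt b)^2$ is at most $4b$. By Cauchy–Schwarz, the average of $|b_i-b|$ is $O(J^{-1/2})$. With $d=\lfloor b\ell\rfloor$, the sum in (ii) is at most $O(N\ell/\sqrt J)+N=O(k\ell)$. $\square$

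A *template* is a triple $(I,A,d)$. Here $I$ is a frame of $[n_0]$, $A$ is a $k$-subset of its cells, and $d\in\{0,\dots,c\ell\}$. A random template chooses these uniformly in turn. A template *fits* a segment if, in that segment, its frame satisfies (ii) with its value of $d$, and all cells in $A$ are dense.

There are at most $n_0$ frames, and $N/k\to\infty$. By Lemma 9, the expected fraction of segments that a random template fits is at least
$$\varepsilon_0:=\frac\beta4\cdot\frac{(\beta/8)^k}{n_0(cn_0+1)}=2^{-O(k)} .$$
Call a template *strong* if it fits at least an $\varepsilon_0/2$ fraction of the segments. A random template is strong with probability at least $\varepsilon_0/2$.

### C.2 The scheme

**Key.** The key consists of $R=\lceil8\lambda/\varepsilon_0\rceil$ *real* templates and $R$ *decoy* templates, all random and independent.

**Generation.** For each segment, choose a real template $(I,A,d)$ uniformly and independently. Draw $x\in\{\pm1\}^{n_0}$ with density
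$$1+\tfrac13\prod_{C\in A}\mathrm{Maj}(x_C)$$
relative to the uniform law.

The conditional law of the next bit depends only on the position in the segment, the template, the sum within the current cell, and the product of the completed majorities. It is efficiently computable from binomial sums. A probabilistic automaton with $O(Rn_0^2)=\mathrm{poly}(\lambda)$ states therefore generates $x$.

At step $i$, the noise is uniform on the lower or upper half of $[0,1]$ according to $x_i$. The token is obtained from it by inverse transform sampling. If $x$ is uniform, this reproduces the law of any model. On the uniform model with $|\mathcal V|$ even, the half of the vocabulary that contains the token reveals $x_i$.

**Detection.** Reject texts longer than $n/\beta$. Otherwise, convert the text to bits $y$ by recording the half that contains each token.

Consider a template whose selected cells have indices $i_1<\dots<i_k$. Call output positions $t_1<\dots<t_k$ *admissible* if
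$$\sum_{j=2}^k\big|t_j-t_{j-1}-d(i_j-i_{j-1})\big|\le5ck\ell .\tag{8}$$
Define
$$g_t(y)=\ell^{-k/2}\sum_{\text{admissible},\ t_1=t}\ y_{t_1}\cdots y_{t_k}.$$
This depends on at most $D=7cn_0$ consecutive positions starting at $t$. It can be computed in polynomial time by dynamic programming over $j$, $t_j$ and the partial sum in (8).

The template's *score* is the sum over $t$ of $g_t(y)$ clipped to $[-B,B]$. The template *fires* if its score is at least $2\eta M$, where
$$\eta=\frac{\varepsilon_0(\beta/8)^k}{24R}=\frac1{\mathrm{poly}(\lambda)}$$
and $B$ is chosen below. The detector accepts if at least $\lambda$ real templates fire and no decoy fires.

### C.3 Analysis

**Undetectability.** In a hybrid argument, replace the segment law of each real template by the uniform law, one template at a time. Given $z\in\{\pm1\}^N$, draw a uniform segment and negate cells of the template's frame as needed to make their majorities equal to $z$. If $z\sim\mathcal D_A$, the result has the template's law. If $z$ is uniform, the result is uniform.

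Each hybrid step therefore reduces to sparse parity with a $\mathrm{poly}(\lambda)$ factor in size. Once all templates are replaced, the watermarked and unwatermarked models coincide. The scheme has security $t(k)/\mathrm{poly}(\lambda)$. This is superpolynomial for $t(k)=2^{\omega(k)}$, and is $\lambda^{\Omega(\log\log\lambda)}$ for $t(k)=k^{\Omega(k)}$.

**Soundness.** For a fixed text, the $2R$ firing events are independent and identically distributed. Given that $u\ge\lambda$ templates fire, all of them are real with probability $\binom Ru/\binom{2R}u\le2^{-\lambda}$.

**Completeness.** Fix a $\beta$-pattern. By a Chernoff bound, at least $\lambda$ real templates are strong, except with probability $e^{-\lambda}$. Fix the real templates.

The bits $x$ have density $\prod_s(1+h_s/3)$, where $h_s$ is the average over real templates of the product of majorities on segment $s$. We have $|h_s|\le1$. Every Fourier term of $h_s$ has degree at least $k$, and its coefficients of degree exactly $k$ are nonnegative. Monomials that contain a fresh token have mean zero. Thus every monomial of every $g_t$ has nonnegative expectation.

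*Signal.* Suppose that a real template fits a segment. Choose one kept position in each selected cell, and let $t_1<\dots<t_k$ be their positions in the output. The $j$th term in (8) is at most
$$\sum_{i_{j-1}\le i<i_j}|\mathrm{len}(C_i)-d|+\mathrm{len}(C_{i_{j-1}})+\mathrm{len}(C_{i_j}).$$
By (ii), these terms sum to at most $3ck\ell+2kd\le5ck\ell$, so the tuple is admissible.

There are at least $(\beta\ell/4)^k$ such tuples. Each degree-one Fourier coefficient of majority on $\ell$ bits is at least $1/(2\sqrt\ell)$. So the monomial of each tuple has expectation at least $(2\sqrt\ell)^{-k}/(3R)$. For a strong real template,
$$\sum_t\mathbb Eg_t\ge\frac{\varepsilon_0M}2\cdot\frac{(\beta/8)^k}{3R}=4\eta M .$$
If $x$ is uniform, the same sum is zero for every template.

*Clipping.* For fixed $t_1$, the number of admissible tuples is at most
$$2^k\binom{5ck\ell+k}{k}\le2^{O(k)}\ell^k .$$
Hence $\mathbb Eg_t^2\le2^{O(k)}$ when $x$ is uniform. The function $g_t^2$ has degree at most $2k$ and involves at most $D$ segments. It is therefore orthogonal to every product of three or more of the $h_s$, and to every product that involves any other segment. Since $|h_s|\le1$, we get $\mathbb Eg_t^2\le(1+D)^22^{O(k)}$ under the watermark.

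Clipping changes $g_t$ by at most $g_t^2/B$, and there are at most $Mn_0/\beta$ terms. We can thus choose $B=\mathrm{poly}(\lambda)$, independent of $M$, so that clipping changes the expected sum by at most $\eta M$ under either law. A strong real template then has expected score at least $3\eta M$ on watermarked input. Every template has expected score at most $\eta M$ on uniform input.

*Concentration.* The segments and the fresh tokens form $O(Mn_0)$ independent variables. Changing one of them changes a score by at most $2Bn_0D$. By McDiarmid's inequality, a deviation of $\eta M$ has probability at most
$$2\exp\!\Big(-\Omega\Big(\frac{\eta^2M}{B^2n_0^3D^2}\Big)\Big).$$
This is at most $e^{-\lambda}$ for a large enough polynomial $M$, independent of the pattern. So all strong real templates fire, except with probability $Re^{-\lambda}$.

*Decoys.* On uniform input, some decoy fires with probability at most $Re^{-\lambda}$. A polynomial-size circuit that contains the pattern can apply it, sample its own decoys and check whether any of them fires. It does not need the real templates. By undetectability, the probability that a decoy fires on watermarked input is also negligible. The detector therefore accepts with probability $1-\mathrm{negl}(\lambda)$. $\square$
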